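\documentclass[final]{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Hb}{\mathcal H}
\newcommand{\Kb}{\mathcal K}
\newcommand{\Ac}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Limits of fast convex optimization]{Limits of fast convex optimization via Lipschitz perturbations of the subgradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Attouch, Peypouquet and Redont proved that the inertial system with viscosity $\alpha/t$, $\alpha\ge3$, and Hessian driven damping minimizes a convex function $\phi$ at the rate $\mathcal O(t^{-2})$. They also wrote it in the form
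$$\dot Z(t)+\beta(t)\big(\partial\phi(x(t))\times\{0\}\big)+D(t,Z(t))\ni0,\qquad Z=(x,y),$$
with $\beta$ constant and $D$ linear. We study what can be gained by using any other Lipschitz perturbation $D$, possibly nonlinear, and any auxiliary variable $y$. The variable $x$ ranges over an infinite-dimensional Hilbert space, and the coefficients and Cauchy data do not depend on $\phi$.
Suppose that $\beta(t)\le b(t)$ and that $D(t,\cdot)+\omega(t)I$ is monotone. We show that the best worst-case error at a given time is, up to universal constants, $\dist(x_0,\argmin\phi)^2/(\sum_k\sqrt{B_k})^2$, where $B_k$ is the integral of $b$ over the $k$-th interval on which $\int\omega$ increases by one.
For constant bounds, the rate $t^{-2}$ is therefore optimal. So are the two integral estimates known for $\alpha>3$. Indeed, for every such system and every nonincreasing $\eps>0$ with $\int t\eps(t)\,dt<+\infty$, some smooth convex function with a minimizer keeps the error above $\eps(t)$ at all times. If moreover $\beta$ is a positive constant and $w(t)/t^2\to+\infty$, there is a nonsmooth convex function with a minimizer for which the subgradients $\xi(t)$ along the trajectory satisfy $\int w(t)\|\xi(t)\|^2dt=+\infty$.
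\end{abstract}

\maketitle

\section*{Introduction}

Let $\Hb$ be an infinite-dimensional real Hilbert space, and let $\phi:\Hb\to\R\cup\{+\infty\}$ be a proper lower-semicontinuous convex function which attains its minimum. We are interested in how fast $\phi$ can be minimized by a Perturbed Subgradient Flow
\begin{equation}\label{E:PSF}
\boxed{\mbox{(PSF)}\qquad \dot Z(t)+\beta(t)\big(\partial\phi(x(t))\times\{0\}\big)+D(t,Z(t))\ni0,\qquad Z(t_0)=Z_0.}
\end{equation}
Here $Z=(x,y)$, where $y$ is an auxiliary variable in a Hilbert space $\Kb$. The gain $\beta$, the perturbation $D$ and the point $Z_0=(x_0,y_0)$ are chosen without knowledge of $\phi$. We write $R(\phi)=\dist(x_0,\argmin\phi)$, and we denote by $\xi(t)\in\partial\phi(x(t))$ the subgradient selected by the inclusion.

The question comes from the work \cite{APR} of Attouch, Peypouquet and Redont on the system
$$\mbox{(DIN-AVD)}\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\beta\nabla^2\phi(x(t))\dot x(t)+\nabla\phi(x(t))=0,$$
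which joins the vanishing viscosity of Su, Boyd and Cand\`es \cite{SBC} to the Hessian driven damping of \cite{AABR}. For $\beta>0$, they rewrite it in the form (PSF), which gives it a meaning for nonsmooth $\phi$. They prove in \cite[Sections 4.4 and 4.5]{APR} that
\begin{align}
\phi(x(t))-\min\phi&=\mathcal O(t^{-2}) &&(\alpha\ge3),\label{E:APR1}\\
\int_{t_0}^\infty t\,\big(\phi(x(t))-\min\phi\big)\,dt&<+\infty &&(\alpha>3),\label{E:APR2}\\
\int_{t_0}^\infty t^2\|\xi(t)\|^2\,dt&<+\infty &&(\alpha\ge3),\label{E:APR3}
\end{align}
with $o(t^{-2})$ in \eqref{E:APR1} when $\alpha>3$. Thus one bounded linear perturbation turns the rate $t^{-1}$ of the steepest descent into $t^{-2}$. Could a nonlinear perturbation, with a larger memory $y$, do better?

A normalization is needed, since a change of time produces any rate one likes \cite{WWJ,ABCR}. The form (PSF) suggests one: we require that $\beta(t)\le b(t)$ and that $D(t,\cdot)+\omega(t)I$ be monotone, for given functions $b$ and $\omega$. The second condition holds whenever $D(t,\cdot)$ is $\omega(t)$-Lipschitz, but it also allows arbitrarily strong dissipation, rotation and forcing. For (DIN-AVD), one can take $b=\beta$ and $\omega=1/\beta$ if $t_0$ is not too small. Our results are the following (see Theorems \ref{T:minimax}, \ref{T:fixed}, \ref{T:gradient} and Corollary \ref{C:constant}):
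\begin{itemize}
\item Cut $[t_0,T]$ each time $\int\omega$ increases by one, and let $B_k$ be the integrals of $b$ over the pieces. The least worst-case value of $(\phi(x(T))-\min\phi)/R(\phi)^2$ that a system can achieve on Lipschitz convex functions lies between $1/(11\Ac(T))$ and $200/\Ac(T)$, where
$$\Ac(T)=\Big(\sum_k\sqrt{B_k}\Big)^2.$$
The functions $b$ and $\omega$ need only be measurable and locally bounded.
\item For constant $b,\omega>0$, we have $\Ac(T)\sim b\omega T^2$, so that the order in \eqref{E:APR1} is optimal. For $\alpha=3$, the bound of \cite{APR} contains $R(\phi)^2/t^2$ with a coefficient which tends to $2$ as $t_0/\beta\to+\infty$. No system with the same product $b\omega$ achieves a coefficient below $0.647$.
\item Let $b,\omega$ be constant, and let $\eps>0$ be nonincreasing with $\int t\eps(t)\,dt<+\infty$. For every system there is one convex function of class $\mathcal C^\infty$, with a minimizer, whose error stays above $\eps(t)$ for all $t$. This is the converse of \eqref{E:APR2}.
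\item Let $\beta>0$ and $\omega$ be constant. For no system does \eqref{E:APR3} hold, for all lower-semicontinuous convex functions with a minimizer, with $t^2$ replaced by a weight $w$ such that $w(t)/t^2\to+\infty$, however slowly.
\end{itemize}

The classical lower bounds of Nemirovski and Yudin \cite{NY} and Nesterov \cite{Nes}, and their analogues for proximal methods \cite{JDR}, count calls to an oracle. They do not apply here, because a trajectory meets a continuum of subgradients in any time interval. Discretizing (PSF) does not help, since the available error bounds grow like $\exp\int\omega$. In continuous time, the closest work is that of Muehlebach and Jordan \cite{MJ}. They bound the local exponential rate of autonomous systems near a nondegenerate minimum, by studying the linearized equation. Ushiyama, Sato and Matsuo \cite{USM1,USM2} remove the ambiguity of the time scale through numerical stability, and \cite{USM2} points out the lack of lower bounds for continuous-time models. We know of no earlier lower bound for a class of nonlinear, nonautonomous flows on merely convex functions.

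Slow convergence for one fixed function has been studied for particular methods. Siegel and Wojtowytsch \cite{SW} showed that the error of the gradient flow in a Hilbert space can decay as slowly as any decreasing integrable function, and they also considered the inertial case. Our third result is modelled on theirs. Yang et al.\ \cite{Yang} proved that the $o(k^{-2})$ estimate for the Chambolle--Dossal algorithm admits no quantitative improvement. For last-iterate gradient norms of nonadaptive discrete methods, see Vernimmen and Glineur \cite{VG}.

Several ideas in the proofs are borrowed. The potentials of Sections \ref{S:minimax} and \ref{S:fixed} are variants of the maximum of affine functions of \cite{NY} and of the chain of \cite{Nes}. We replace the counting of oracle calls by a comparison between the trajectories of two potentials which differ by one term. This is in the spirit of the hybrid argument of quantum query complexity \cite{BBBV,FG} and, in Section \ref{S:fixed}, of the propagation bounds of Lieb and Robinson \cite{LR}. The upper bound adapts G\"uler's accelerated proximal method \cite{Gu}. Penalizing a fast motion by a sudden change of slope, as we do in Section \ref{S:gradient}, is familiar from the study of gradient descent with long steps \cite{KS}.

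\section{Perturbed subgradient flows}\label{S:setting}

By a \emph{system} we mean a collection $(\Kb,t_0,Z_0,\beta,D)$ such that:
\begin{itemize}
\item $\Kb$ is a real Hilbert space, $t_0\ge0$, and $Z_0=(x_0,y_0)\in\Hb\times\Kb$;
\item $\beta:[t_0,+\infty[\to[0,+\infty[$ is measurable and locally bounded;
\item $D:[t_0,+\infty[\times\Hb\times\Kb\to\Hb\times\Kb$ is measurable in $t$ and Lipschitz-continuous in $Z$, and both $\|D(t,0)\|$ and the Lipschitz constant of $D(t,\cdot)$ are locally bounded in $t$.
\end{itemize}
The last two bounds serve only to ensure existence. They appear in none of our estimates.

\begin{definition}
Let $b,\omega:[t_0,+\infty[\to[0,+\infty[$ be measurable and locally bounded. A system is a \emph{$(b,\omega)$-system} if, for almost every $t$ and all $Z,Z'$,
$$\beta(t)\le b(t)\qquad\hbox{and}\qquad\langle D(t,Z)-D(t,Z'),Z-Z'\rangle\ge-\omega(t)\|Z-Z'\|^2.$$
We set $\Omega(t)=\int_{t_0}^t\omega(s)\,ds$.
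\end{definition}

\subsection{Existence and uniqueness of trajectories}

A \emph{trajectory} for the potential $\phi$ is a locally absolutely continuous function $Z=(x,y):[t_0,+\infty[\to\Hb\times\Kb$ such that $Z(t_0)=Z_0$ and, for some $\xi\in L^2_{\rm loc}([t_0,+\infty[;\Hb)$ and almost every $t$,
$$\xi(t)\in\partial\phi(x(t)),\qquad \dot Z(t)+\beta(t)(\xi(t),0)+D(t,Z(t))=0.$$
Let $Z$ and $\tilde Z$ be trajectories of the same $(b,\omega)$-system for two potentials $\phi$ and $\tilde\phi$, and let $d=\|\tilde Z-Z\|$. Subtracting the two equations gives
\begin{equation}\label{E:basic}
\frac12\big(d^2\big)'\le\omega\,d^2-\beta\,\langle\tilde\xi-\xi,\tilde x-x\rangle\qquad\hbox{almost everywhere.}
\end{equation}

\begin{proposition}\label{P:existence}
A convex potential $\phi$ has a unique trajectory in each of the following cases:
\begin{itemize}
\item[(a)] $\phi$ is differentiable and $\nabla\phi$ is Lipschitz-continuous;
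\item[(b)] $\phi$ is Lipschitz-continuous;
\item[(c)] $\beta$ is a positive constant, $\phi$ is proper and lower-semicontinuous, and $x_0\in\dom\phi$.
\end{itemize}
\end{proposition}

\begin{proof}
Uniqueness follows from \eqref{E:basic} and the monotonicity of $\partial\phi$. Existence is given by the Cauchy--Lipschitz Theorem in case (a), and by Lemma \ref{L:existence} in case (b). Case (c) is the existence theorem for Lipschitz perturbations of a subgradient flow, with locally square-integrable derivative when the initial point lies in the domain \cite[Proposition 3.12 and Theorem 3.6]{Bre}.
\end{proof}

\begin{remark}\label{R:normalization}
After translations, we may assume that $t_0=0$ and $x_0=0$. If $b$ and $\omega$ are positive constants, we may also assume that $b=\omega=1$. Indeed, $s\mapsto Z(s/\omega)$ is the trajectory for the potential $(b/\omega)\phi$ of a $(1,1)$-system, whose gain is $\beta(s/\omega)/b$.
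\end{remark}

\subsection{Hessian driven damping as a particular case}\label{SS:DIN}

The first-order form of (DIN-AVD), called (g-DIN-AVD) in \cite{APR}, is (PSF) with $\Kb=\Hb$, $t_0>0$, a constant gain $\beta>0$, and
$$D(t,x,y)=\left(-\Big(\frac1\beta-\frac\alpha t\Big)x+\frac1\beta y,\ -\Big(\frac1\beta-\frac\alpha t+\frac{\alpha\beta}{t^2}\Big)x+\frac1\beta y\right).$$
The coefficients are bounded, so this is a $(\beta,\omega)$-system for some constant $\omega$. Moreover,
$$\langle D(t,Z),Z\rangle+\frac1\beta\|Z\|^2=\frac\alpha t\|x\|^2+\frac\alpha t\Big(1-\frac\beta t\Big)\langle x,y\rangle+\frac2\beta\|y\|^2,$$
which is nonnegative for $t\ge\beta\max\{1,\alpha/8\}$. For such $t_0$ we can take $\omega=1/\beta$, and then $b\omega=1$. If $\alpha=3$, $t_0>\beta$ and $y_0=(1-3\beta/t_0)x_0$, the estimate of \cite[Section 4.4]{APR} reads
\begin{equation}\label{E:APRconstant}
t^2\big(\phi(x(t))-\min\phi\big)\le\frac{2t_0}{t_0-\beta}\,R(\phi)^2+t_0^2\big(\phi(x_0)-\min\phi\big).
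\end{equation}
In the smooth case, this value of $y_0$ corresponds to $\dot x(t_0)=-\beta\nabla\phi(x_0)$.

\begin{remark}
The equations $\ddot x+\gamma(t)\dot x+\beta(t)\nabla^2\phi(x)\dot x+c(t)\nabla\phi(x)=0$ of \cite{ABCR}, with smooth coefficients and $\beta>0$, also have the form (PSF). Set $k=(c-\dot\beta)/\beta$ and $y=(k-\gamma)x-\dot x-\beta\nabla\phi(x)$. Then $\dot y=(\dot k-\dot\gamma)x+k((k-\gamma)x-y)$.
\end{remark}

\subsection{Comparison of the trajectories of two potentials}

The lower bounds use the equation only through \eqref{E:basic} and the following consequence, stated with the same notation.

\begin{lemma}\label{L:comparison}
Let $t_0\le s\le s'$.
\begin{itemize}
\item[(i)] Suppose that, for every $t\in\,]t_0,s]$, either $\tilde\phi=\phi$ near $x(t)$, or $\tilde\phi\ge\phi$ on $\Hb$ with equality at $x(t)$. Then $\tilde Z=Z$ on $[t_0,s]$.
\item[(ii)] Suppose that $d(s)=0$, and that $\langle\tilde\xi-\xi,\tilde x-x\rangle\ge-\eta\,(d+\delta)$ almost everywhere on $[s,s']$, for a constant $\delta\ge0$ and an integrable function $\eta\ge0$. Then, for $t\in[s,s']$,
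$$d(t)\le\sqrt\delta\,e^{\Omega(t)}+(1+\sqrt\delta)\int_s^te^{\Omega(t)-\Omega(\tau)}b(\tau)\eta(\tau)\,d\tau.$$
\item[(iii)] The inequality assumed in {\rm(ii)} holds with $\delta=0$ wherever $\dist(\xi,\partial\tilde\phi(x))\le\eta$ or $\dist(\tilde\xi,\partial\phi(\tilde x))\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
For (ii), we may assume $\delta>0$, since the case $\delta=0$ follows by passing to the limit. The function $\rho=\sqrt{d^2+\delta}$ satisfies $d+\delta\le(1+\sqrt\delta)\rho$. Hence \eqref{E:basic} gives $\dot\rho\le\omega\rho+(1+\sqrt\delta)b\eta$, and we integrate from $s$, where $\rho(s)=\sqrt\delta$.

For (iii), if $\zeta\in\partial\tilde\phi(x)$, monotonicity gives $\langle\tilde\xi-\xi,\tilde x-x\rangle\ge\langle\zeta-\xi,\tilde x-x\rangle\ge-\|\zeta-\xi\|\,d$. The other case is symmetric.

In (i), we have $\xi(t)\in\partial\tilde\phi(x(t))$ for almost every $t\le s$. So (ii) and (iii) apply on $[t_0,s]$ with $\eta=0$.
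\end{proof}

If $\phi$ and $\tilde\phi$ are finite everywhere, adding the two subgradient inequalities also gives
\begin{equation}\label{E:values}
\langle\tilde\xi-\xi,\tilde x-x\rangle\ge(\tilde\phi-\phi)(\tilde x)-(\tilde\phi-\phi)(x).
\end{equation}

\section{Best possible decay of the values at a given time}\label{S:minimax}

\subsection{A lower bound for each subdivision of the time interval}

We build a potential which reveals one new direction in each interval of a subdivision. The system may amplify the push that it receives in this direction, but not enough to uncover the next direction before the interval ends.

\begin{proposition}\label{P:lower}
Consider a $(b,\omega)$-system, a subdivision $t_0=s_0<s_1<\dots<s_N=T$, and numbers
$$\mu_i>\lambda_i:=\int_{s_{i-1}}^{s_i}e^{\Omega(s_i)-\Omega(\tau)}b(\tau)\,d\tau,\qquad i=1,\dots,N.$$
There is a maximum $\phi$ of $N+1$ continuous affine functions such that $\min\phi=0$, $R(\phi)>0$,
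$$\phi(x(T))\ge\frac{R(\phi)^2}{\Big(\sum_i\sqrt{\mu_i}+\sqrt{\sum_i\mu_i}\,\Big)^2}\qquad\hbox{and}\qquad\phi(x_0)\le\frac{R(\phi)^2}{\sum_i\mu_i}.$$
\end{proposition}

\begin{proof}
Assume $x_0=0$, and set
$$A_1=\sqrt{\textstyle\sum_i\mu_i},\qquad A_{i+1}=A_i+\sqrt{\mu_i},\qquad f_i=\frac1{A_i},\qquad g_i=\sqrt{\frac{f_i-f_{i+1}}{\mu_i}}.$$
Given orthonormal vectors $v_1,\dots,v_i$, define
$$\ell_i(z)=f_i-g_i\langle z,v_i\rangle,\qquad\phi_i=\max\{\ell_1,\dots,\ell_i,f_{i+1}\},$$
with $\phi_0\equiv f_1$. Let $Z^i=(x^i,y^i)$ be the trajectory for $\phi_i$, with subgradient $\xi^i$. We choose the vectors one after the other, so that
\begin{equation}\label{E:hidden}
\ell_i(x^i(t))>f_{i+1}\qquad\hbox{for all }t\in[t_0,s_i].
\end{equation}

Suppose $v_1,\dots,v_{i-1}$ are chosen, and let $\delta>0$. By Lemma \ref{L:fresh}, there is a unit vector $v_i$, orthogonal to them, such that $|\langle x^{i-1}(t),v_i\rangle|\le\delta/2$ on $[t_0,T]$.

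If $\delta$ is small, then $Z^i=Z^{i-1}$ on $[t_0,s_{i-1}]$. This is obvious for $i=1$. For $i\ge2$, property \eqref{E:hidden} at rank $i-1$ and compactness show that $\ell_{i-1}(x^{i-1}(t))>f_i+g_i\delta/2$ on $[t_0,s_{i-1}]$ for small $\delta$. Thus $\phi_i$ and $\phi_{i-1}$ both coincide with $\max\{\ell_1,\dots,\ell_{i-1}\}$ near $x^{i-1}(t)$, and Lemma \ref{L:comparison}(i) applies.

Next, $\phi_{i-1}$ is obtained from $\phi_i$ by replacing $\ell_i$ with the constant $f_i$. Therefore $|\phi_i(z)-\phi_{i-1}(z)|\le g_i|\langle z,v_i\rangle|$ for every $z$. With $d=\|Z^i-Z^{i-1}\|$, we have $|\langle x^i,v_i\rangle|\le d+\delta/2$ on $[t_0,T]$, so that \eqref{E:values} yields
$$\langle\xi^i-\xi^{i-1},x^i-x^{i-1}\rangle\ge-g_i(d+\delta).$$
By Lemma \ref{L:comparison}(ii) on $[s_{i-1},s_i]$, we obtain for all $t\le s_i$
$$\langle x^i(t),v_i\rangle\le\frac\delta2+\sqrt\delta\,e^{\Omega(T)}+(1+\sqrt\delta)g_i\lambda_i.$$
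For small $\delta$, the right-hand side is less than $g_i\mu_i$. Since $f_i-g_i^2\mu_i=f_{i+1}$, this proves \eqref{E:hidden}.

Now take $\phi=\max\{\ell_1,\dots,\ell_N,0\}$. By \eqref{E:hidden}, $\phi=\phi_N$ near $x^N(t)$ for each $t\le T$. Hence $x=x^N$ on $[t_0,T]$, and $\phi(x(T))>1/A_{N+1}$. The minimum of $\phi$ is $0$, and the minimizer of least norm is $x^*=\sum_i(f_i/g_i)v_i$. It follows that
$$R(\phi)^2=\sum_i\frac{\mu_if_i^2}{f_i-f_{i+1}}=\sum_i\mu_i\Big(\frac1{A_{i+1}-A_i}+\frac1{A_i}\Big)=\sum_i\sqrt{\mu_i}+\sum_i\frac{\mu_i}{A_i}.$$
The first sum is at least $A_1$ and the second is at most $A_1$, whence $A_1\le R(\phi)^2\le A_{N+1}$. We conclude that $\phi(x(T))\ge R(\phi)^2/A_{N+1}^2$ and $\phi(0)=1/A_1\le R(\phi)^2/A_1^2$.
\end{proof}

\subsection{Matching bounds for arbitrary coefficients}

For $T>t_0$ and integers $k\ge0$, let
$$I_k=\{t\in[t_0,T]:k\le\Omega(t)<k+1\},\qquad B_k=\int_{I_k}b(t)\,dt,\qquad\Ac(T)=\Big(\sum_{k\ge0}\sqrt{B_k}\Big)^2.$$
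The sets $I_k$ are consecutive intervals, and they are empty for $k>\Omega(T)$.

\begin{theorem}\label{T:minimax}
Let $b,\omega$ and $T$ be such that $\Ac(T)>0$.
\begin{itemize}
\item[(i)] For every $(b,\omega)$-system, there is a Lipschitz convex function $\phi$ of class $\mathcal C^\infty$ such that $\argmin\phi\ne\emptyset$, $R(\phi)>0$ and
$$\phi(x(T))-\min\phi\ge\frac{R(\phi)^2}{11\,\Ac(T)}.$$
\item[(ii)] For every $x_0\in\Hb$, there is a $(b,\omega)$-system, depending on $T$, with $\Kb=\Hb$ and $D(t,\cdot)$ affine, such that every Lipschitz convex function $\phi$ with $\argmin\phi\ne\emptyset$ satisfies
$$\phi(x(T))-\min\phi\le\frac{200\,R(\phi)^2}{\Ac(T)}.$$
\end{itemize}
\end{theorem}

\begin{proof}
We assume $x_0=0$.

\noindent(i) Apply Proposition \ref{P:lower} to the subdivision formed by the intervals $I_k$ of positive length. The number $\lambda_i$ attached to $I_k$ is at most $eB_k$. We have $\sqrt{\sum\mu_i}\le\sum\sqrt{\mu_i}$ and $4e<11$. So, for $\mu_i$ close to $\lambda_i$, the potential $\phi$ satisfies the required inequality strictly.

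This function depends only on the coordinates along $v_1,\dots,v_N$. Let $\tilde\phi$ be its convolution, in these coordinates, with a smooth probability density supported in the ball of radius $\eps$. Then $\tilde\phi$ is smooth, convex, Lipschitz and nonnegative, and it vanishes at $x^*+\eps\sum_iv_i$. Hence $\min\tilde\phi=0$ and $R(\tilde\phi)\le R(\phi)+\eps\sqrt N$. Since $\sup|\tilde\phi-\phi|=\mathcal O(\eps)$, inequalities \eqref{E:basic} and \eqref{E:values} give $\|\tilde x(T)-x(T)\|^2=\mathcal O(\eps)$. Thus $\tilde\phi(\tilde x(T))\to\phi(x(T))$ and $\tilde\phi(0)\to\phi(0)>0$ as $\eps\to0$, and $\tilde\phi$ is suitable for small $\eps$.

\medskip
\noindent(ii) The system will follow the steepest descent on some of the intervals $I_k$, and use the others to extrapolate.

\emph{Choice of the intervals.} Call $k$ dominant if $B_k>0$ and $\sqrt{B_l}\le2^{l-k}\sqrt{B_k}$ for all $l\ge k$. If $B_k>0$, any index $l\ge k$ which maximizes $2^{-l}\sqrt{B_l}$ is dominant and satisfies $\sqrt{B_k}\le2^{k-l}\sqrt{B_l}$. Summing over $k$, we see that the dominant indices carry at least half of $\sum_k\sqrt{B_k}$. Keep those in the best residue class modulo $5$, denote them by $k_1<\dots<k_n$, and set $h_j=B_{k_j}$ and $m_j=k_{j+1}-k_j$. Then
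\begin{equation}\label{E:selection}
\sum_{j=1}^n\sqrt{h_j}\ge\frac{\sqrt{\Ac(T)}}{10},\qquad m_j\ge5,\qquad\sqrt{h_{j+1}/h_j}\le2^{m_j}.
\end{equation}
Let $A_0=0$, and define $a_j>0$ and $A_j$ by $A_j=A_{j-1}+a_j$ and $a_j^2=h_jA_j$. For $1\le j<n$, set
$$\gamma_j=\frac{a_{j+1}A_{j-1}}{A_{j+1}a_j}=\sqrt{\frac{h_{j+1}}{h_j}}\,\frac{A_{j-1}}{\sqrt{A_jA_{j+1}}}\le2^{m_j},$$
$$Q_1=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad Q_j=\begin{pmatrix}1+\gamma_j&-\gamma_j\\1&0\end{pmatrix}\quad(j\ge2).$$
These matrices act on $\Hb\times\Hb$. Their determinants are positive, and, since $m_j\ge5$,
$$\|Q_j\|\le\sqrt2\,(1+\gamma_j)\le\sqrt2\,(1+2^{m_j})\le e^{m_j-1}.$$
By polar decomposition, $Q_j=e^{J_j}e^{P_j}$, where $J_j$ is skew-symmetric and $P_j$ is symmetric with eigenvalues at most $m_j-1$.

\emph{Definition of the system.} Let $Z_0=0$. On each $I_{k_j}$, take $\beta=b$ and $D=0$. Between $I_{k_j}$ and $I_{k_{j+1}}$, the function $\sigma(t)=(\Omega(t)-k_j-1)/(m_j-1)$ goes from $0$ to $1$. There, take $\beta=0$ and
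$$D(t,Z)=-\frac{\omega(t)}{m_j-1}\Big(J_j+e^{\sigma(t)J_j}P_je^{-\sigma(t)J_j}\Big)Z.$$
Then $D(t,\cdot)+\omega(t)I$ is monotone. The fundamental matrix is $e^{\sigma(t)J_j}e^{\sigma(t)P_j}$, so this phase multiplies $Z$ by $Q_j$. At all other times, take $\beta=0$ and $D=0$. We have defined a $(b,\omega)$-system.

\emph{Estimation of the values.} Let $q_j$ and $p_j$ be the values of $x$ at the beginning and at the end of $I_{k_j}$, and let $p_0=0$. By induction, using $\gamma_1=0$, we have $y=p_{j-1}$ on $I_{k_j}$ and
$$q_1=0,\qquad q_{j+1}=p_j+\gamma_j(p_j-p_{j-1}),\qquad x(T)=p_n.$$
On $I_{k_j}$, the chain rule \cite[Lemma 3.3]{Bre} gives $\frac{d}{dt}\phi(x)=-b\|\xi\|^2\le0$. Also, $\frac{d}{dt}\frac12\|x-u\|^2\le b\,(\phi(u)-\phi(x))$ for every $u\in\Hb$. Therefore
\begin{equation}\label{E:EVI}
2h_j\big(\phi(p_j)-\phi(u)\big)\le\|q_j-u\|^2-\|p_j-u\|^2.
\end{equation}
The rest is the classical computation of \cite{Gu,BT}. Set $z_0=0$ and $z_j=(A_jp_j-A_{j-1}p_{j-1})/a_j$. The definition of $\gamma_j$ gives $A_jq_j=A_{j-1}p_{j-1}+a_jz_{j-1}$. Let $x^*$ be the minimizer of least norm, and take $u=(A_{j-1}p_{j-1}+a_jx^*)/A_j$ in \eqref{E:EVI}. Convexity and $a_j^2=h_jA_j$ yield
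$$A_j\big(\phi(p_j)-\min\phi\big)-A_{j-1}\big(\phi(p_{j-1})-\min\phi\big)\le\frac12\|z_{j-1}-x^*\|^2-\frac12\|z_j-x^*\|^2.$$
Hence $\phi(p_n)-\min\phi\le R(\phi)^2/(2A_n)$. Finally, $\sqrt{A_j}-\sqrt{A_{j-1}}\ge a_j/(2\sqrt{A_j})=\sqrt{h_j}/2$, so that $A_n\ge\Ac(T)/400$ by \eqref{E:selection}.
\end{proof}

\subsection{Some consequences}

\subsubsection{Constant coefficients} If $b$ and $\omega$ are positive constants, then $B_k=b/\omega$ for every complete interval $I_k$, and $\Ac(T)\sim b\omega T^2$. A better choice of the subdivision gives a more precise statement.

\begin{corollary}\label{C:constant}
Let $b,\omega>0$ and $C_1,C_2\ge0$ be constants. Suppose that a $(b,\omega)$-system satisfies
$$t^2\big(\phi(x(t))-\min\phi\big)\le C_1R(\phi)^2+C_2\big(\phi(x_0)-\min\phi\big)$$
for all $t\ge t_0$ and all Lipschitz convex functions $\phi$ with $\argmin\phi\ne\emptyset$. Then
$$C_1\ge\frac1{b\omega}\max_{u>0}\frac{u^2}{e^u-1}>\frac{0.647}{b\omega}.$$
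\end{corollary}

\begin{proof}
Apply Proposition \ref{P:lower} with $s_i=t_0+iu/\omega$, so that every $\lambda_i$ equals $\lambda=b(e^u-1)/\omega$. Letting $\mu_i\downarrow\lambda$, we get
$$\frac{(Nu/\omega)^2}{\lambda(N+\sqrt N)^2}\le C_1+\frac{C_2}{N\lambda}.$$
Now let $N\to+\infty$. The numerical bound is obtained with $u=1.6$.
\end{proof}

In view of \eqref{E:APRconstant}, for $\alpha=3$ and large $t_0/\beta$, the coefficient of $R(\phi)^2$ for (g-DIN-AVD) is within a factor $3.1$ of the best possible one.

\subsubsection{Acceleration requires a lack of monotonicity} Let $B=\int_{t_0}^Tb>0$. The steepest descent guarantees an error of at most $R(\phi)^2/(2B)$, as in \eqref{E:EVI}. By the Cauchy--Schwarz inequality, $\Ac(T)\le B(1+\Omega(T))$. So a system which guarantees $R(\phi)^2/(MB)$ must have $\Omega(T)\ge M/11-1$. In particular, a monotone perturbation gains at most a constant factor.

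\subsubsection{Changes of time} An increasing $\mathcal C^1$ change of time $t=\tau(s)$ replaces $b$ and $\omega$ by $\dot\tau\cdot(b\circ\tau)$ and $\dot\tau\cdot(\omega\circ\tau)$. It leaves the numbers $B_k$ unchanged. The faster rates obtained by rescaling time thus have the same order when they are expressed in terms of $\Ac$.

\section{Slow convergence for a fixed smooth potential}\label{S:fixed}

In Theorem \ref{T:minimax}, the potential depends on $T$. We now construct one potential which is difficult at all times. No direction is exactly hidden here. Instead, we show that information travels along a chain at bounded speed, up to an exponentially small tail.

\begin{theorem}\label{T:fixed}
Consider a $(b,\omega)$-system with constant $b,\omega>0$. Let $\eps:[t_0,+\infty[\to\,]0,+\infty[$ be nonincreasing, with $\int_{t_0}^\infty t\,\eps(t)\,dt<+\infty$. Then there is a convex function $\Phi:\Hb\to\R$ of class $\mathcal C^\infty$, with Lipschitz-continuous gradient and $\argmin\Phi\ne\emptyset$, such that
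$$\Phi(x(t))-\min\Phi\ge\eps(t)\qquad\hbox{for all }t\ge t_0.$$
\end{theorem}

\begin{proof}
By Remark \ref{R:normalization}, we assume $t_0=0$, $x_0=0$ and $b=\omega=1$.

\emph{Construction of the potential.} For $m\ge1$, set $\eps_m=\eps(m-1)$, so that $\sum_mm\eps_m<+\infty$. Define $r_n>0$ by
$$r_n^2=\frac1{m^2}+4\eps_m^2+320\sum_{j\ge m/2}\eps_j,\qquad\hbox{where }m=\lceil n/20\rceil.$$
The sequence $(r_n)$ is nonincreasing. It is square-summable, because $\sum_m\sum_{j\ge m/2}\eps_j=\sum_j2j\eps_j$. Since $\sum_{j\ge m/2}\eps_j\ge m\eps_m/2$, we have
\begin{equation}\label{E:rn}
r_n\ge\frac1m\qquad\hbox{and}\qquad\frac{r_n^2}4\ge\eps_m^2+2n\eps_m\qquad\hbox{for }n=20m.
\end{equation}
Let $\chi(s)=\sqrt{1+s^2}-1$. This function is even and convex, $|\chi'(s)|\le\min\{1,|s|\}$, and its derivatives of order at least two are bounded. Given orthonormal vectors $v_1,\dots,v_n$, set
$$\psi_1(z)=r_1-\langle z,v_1\rangle,\qquad\psi_i(z)=\frac{r_i}{r_{i-1}}\langle z,v_{i-1}\rangle-\langle z,v_i\rangle\quad(i\ge2),\qquad\Phi_n=\sum_{i=1}^n\chi\circ\psi_i.$$
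Let $Z^n=(x^n,y^n)$ be the trajectory for $\Phi_n$, with $\Phi_0=0$. Using Lemma \ref{L:fresh}, we choose the vectors successively, so that
\begin{equation}\label{E:fresh}
|\langle x^{n-1}(t),v_n\rangle|\le2^{-n}\qquad\hbox{for }t\in[0,n].
\end{equation}

Define $\Phi=\sum_{i\ge1}\chi\circ\psi_i$ and $x^*=\sum_ir_iv_i$. Every $\psi_i$ vanishes at $x^*$. Hence $(\psi_i(z))_{i\ge1}=\Lambda(z-x^*)$ for a linear operator $\Lambda:\Hb\to\ell^2$ of norm at most $2$. By Taylor's formula, $(s_i)\mapsto\sum_i\chi(s_i)$ is of class $\mathcal C^\infty$ on $\ell^2$, with Lipschitz-continuous gradient. So $\Phi$ has the required regularity, and $\min\Phi=\Phi(x^*)=0$. Let $Z=(x,y)$ be its trajectory. We have
$$\|\nabla\Phi(z)-\nabla\Phi_n(z)\|\le2\Big(\sum_{i>n}\psi_i(z)^2\Big)^{1/2}\le4\|z-x^*\|,$$
and the middle term tends to $0$. Parts (ii) and (iii) of Lemma \ref{L:comparison}, with dominated convergence along $x$, show that $Z^n(t)\to Z(t)$ for every $t$.

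\emph{Propagation along the chain.} Let $d_n=\|Z^n-Z^{n-1}\|$. Since $\|\nabla\psi_n\|\le\sqrt2$, the same lemma gives
\begin{equation}\label{E:dn}
d_n(t)\le\sqrt2\int_0^te^{t-s}\min\big\{1,|\psi_n(x^{n-1}(s))|\big\}\,ds.
\end{equation}
Fix an integer $m\ge1$, and set $E_n=\max_{t\in[0,m]}e^{-7t}d_n(t)$. From \eqref{E:dn}, we first get $E_m\le\sqrt2$. For $n>m$ and $s\le m$, property \eqref{E:fresh} at ranks $n-1$ and $n$ yields
$$|\psi_n(x^{n-1}(s))|\le d_{n-1}(s)+2^{1-n}+2^{-n}\le e^{7s}\big(E_{n-1}+2^{2-n}\big).$$
As $\sqrt2/6<1/4$, inequality \eqref{E:dn} gives $E_n\le\frac14(E_{n-1}+2^{2-n})$. By induction, $E_n\le2^{m+1-n}$ for all $n\ge m$.

Now take $n=20m$ and $t\in[m-1,m]$. Using $e^7<2^{11}$ and \eqref{E:rn}, we obtain
$$\langle x(t),v_n\rangle\le2^{-n}+\sum_{j\ge n}d_j(t)\le2^{-n}+e^{7m}2^{m+2-n}\le2^{3-8m}\le\frac{r_n}2.$$

\emph{Estimation of the values.} The sum $\sum_{i\le n}\psi_i/r_i$ telescopes, so that
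$$\frac1{r_n}\sum_{i=1}^n|\psi_i(x(t))|\ge\sum_{i=1}^n\frac{\psi_i(x(t))}{r_i}=1-\frac{\langle x(t),v_n\rangle}{r_n}\ge\frac12.$$
By Jensen's inequality and \eqref{E:rn},
$$\Phi(x(t))\ge n\,\chi\Big(\frac{r_n}{2n}\Big)=\sqrt{n^2+r_n^2/4}-n\ge\eps_m\ge\eps(t).$$
Since $m$ is arbitrary, the proof is complete.
\end{proof}

By \eqref{E:APR2}, the condition $\int t\eps(t)\,dt<+\infty$ is also necessary for (g-DIN-AVD) with $\alpha>3$. It therefore characterizes the nonincreasing functions which can be imposed as a lower bound on every system with constant bounds.

\begin{corollary}\label{C:little-o}
Consider a $(b,\omega)$-system with constant $b,\omega>0$, and a measurable function $G\ge0$ with $\lim_{t\to+\infty}G(t)=+\infty$. There is a function $\Phi$ as in Theorem \ref{T:fixed} such that
$$\limsup_{t\to+\infty}\,t^2G(t)\big(\Phi(x(t))-\min\Phi\big)=+\infty\quad\hbox{and}\quad\int_{t_0}^\infty t\,G(t)\big(\Phi(x(t))-\min\Phi\big)\,dt=+\infty.$$
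\end{corollary}

\begin{proof}
Choose $T_k>2t_0$, tending to $+\infty$, such that $G\ge4^k$ on $[T_k/2,+\infty[$. Apply Theorem \ref{T:fixed} to $\eps=\sum_{k\ge1}2^{-k}T_k^{-2}\mathbf 1_{[t_0,T_k]}$. We have $T_k^2G(T_k)\eps(T_k)\ge2^k$ and $\int_{T_k/2}^{T_k}tG(t)\eps(t)\,dt\ge\frac38\,2^k$.
\end{proof}

\section{Optimality of the estimate for the subgradients}\label{S:gradient}

We turn to \eqref{E:APR3}. The potential below asks the trajectory to move along an infinite sequence of orthogonal directions, which are revealed one at a time. If the trajectory moves slowly for too many of them, the subgradient stays large for too long. Whenever it moves fast, we put a wall in its way, and the shock contributes to the integral. Each wall is slanted in a new direction, so that it does not cut off the minimizer.

\subsection{The reaction of a slanted wall}

\begin{lemma}\label{L:wall}
Let $u,v$ be orthonormal vectors, and let $\hat\phi$ be a proper convex function which is invariant under translations along $u$. Let $\iota_H$ be the indicator function of $H=\{z:\langle z,v-u\rangle\le a\}$. If $\xi\in\partial(\hat\phi+\iota_H)(x)$, then $\dist(\xi,\partial\hat\phi(x))\le\sqrt2\,\|\xi\|$.
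\end{lemma}

\begin{proof}
Given $z\in\Hb$, set $z'=z+\langle z-x,v-u\rangle u$. Then $\langle z'-x,v-u\rangle=0$, so that $z'\in H$, and
$$\hat\phi(z)=\hat\phi(z')\ge\hat\phi(x)+\langle\xi,z'-x\rangle=\hat\phi(x)+\big\langle\xi+\langle\xi,u\rangle(v-u),z-x\big\rangle.$$
Hence $\xi+\langle\xi,u\rangle(v-u)\in\partial\hat\phi(x)$.
\end{proof}

\subsection{The weight $t^2$ cannot be increased}

\begin{theorem}\label{T:gradient}
Consider a $(b,\omega)$-system with constant $b,\omega>0$ and $\beta\equiv b$. Let $w\ge0$ be measurable, with $\lim_{t\to+\infty}w(t)/t^2=+\infty$. Then there is a proper lower-semicontinuous convex function $\phi$, with $x_0\in\dom\phi$ and $\argmin\phi\ne\emptyset$, such that
$$\int_{t_0}^\infty w(t)\|\xi(t)\|^2\,dt=+\infty.$$
\end{theorem}

\begin{proof}
By Remark \ref{R:normalization}, we assume $t_0=0$, $x_0=0$ and $\beta=b=\omega=1$. Since $\beta>0$, a trajectory determines its subgradient almost everywhere. The function $G(t)=\inf_{s\ge t}w(s)/s^2$ is nondecreasing and tends to $+\infty$. Lemma \ref{L:sequence} provides a nonincreasing, square-summable sequence $(r_n)_{n\ge1}$ such that
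\begin{equation}\label{E:rG}
r_n\ge\frac1n\qquad\hbox{and}\qquad\sum_jG(j)\,r_{2j}^2=+\infty.
\end{equation}
We shall choose orthonormal vectors $v_1,u_1,v_2,u_2,\dots$, thresholds $a_n\in\,]0,+\infty]$, and times $T_n\ge T_{n-1}+1$, with $T_0=0$. Write $c_0\equiv1$ and $c_n(z)=\langle z,v_n\rangle/r_n$, and define
$$L_n=\frac{r_n^2}{100}\max\{2c_{n-1}-c_n-1,0\},\qquad H_n=\{z:\langle z,v_n-u_n\rangle\le a_n\},\qquad\phi_n=\sum_{i=1}^n(L_i+\iota_{H_i}).$$
The function $L_n$ is convex and $\frac{3r_n}{100}$-Lipschitz. Let $Z^n=(x^n,y^n)$ be the trajectory for $\phi_n$, with subgradient $\xi^n$, where $\phi_0=0$. The construction will ensure that
\begin{equation}\label{E:induction}
Z^n=Z^{n-1}\ \hbox{ on }[0,T_{n-1}]\qquad\hbox{and}\qquad c_n(x^n(t))\le\frac13\ \hbox{ on }[0,T_n].
\end{equation}

\emph{The new direction.} Suppose the first $n-1$ steps are done, and let $\tau=T_{n-1}+1$, so that $\tau\ge n$. By Lemma \ref{L:fresh}, choose $v_n$ such that $|c_n(x^{n-1}(t))|\le1/16$ on $[0,\tau]$. If $n\ge2$, then \eqref{E:induction} at rank $n-1$ gives
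\begin{equation}\label{E:inactive}
L_n(x^{n-1}(t))=0\qquad\hbox{on }[0,T_{n-1}].
\end{equation}
Let $\hat Z=(\hat x,\hat y)$ be the trajectory for $\hat\phi=\phi_{n-1}+L_n$. By Lemma \ref{L:comparison}(i), $\hat Z=Z^{n-1}$ on $[0,T_{n-1}]$, and this is trivial for $n=1$. Since $\partial\phi_{n-1}+\partial L_n\subset\partial\hat\phi$, parts (ii) and (iii) of the lemma give
$$\|\hat Z-Z^{n-1}\|\le\frac{3r_n}{100}(e-1)\le\frac{r_n}{16}\qquad\hbox{on }[0,\tau].$$
Thus $p(t)=c_n(\hat x(t))$ satisfies $p\le1/8$ on $[0,\tau]$. We distinguish two cases.

\emph{Slow step: $p\le1/4$ on $[0,9\tau]$.} Take $a_n=+\infty$, $T_n=9\tau$, and any unit vector $u_n$ orthogonal to the vectors already chosen. Then $Z^n=\hat Z$, and \eqref{E:induction} holds.

\emph{Fast step: $p$ exceeds $1/4$ somewhere on $[0,9\tau]$.} Let $\sigma\in\,]\tau,9\tau]$ be the first time at which $p=1/4$. The function $P(t)=\max_{[0,t]}p$ is nonnegative, and it increases by at least $1/8$ on $[\tau,\sigma]$. This interval can be cut into at most $9\tau$ pieces of length at most $1$. So there are times $s,s'$ with
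$$\tau\le s<s'\le\min\{s+1,\sigma\}\qquad\hbox{and}\qquad p(s')\ge P(s)+\Delta,\qquad\hbox{where }\Delta=\frac1{72\tau}.$$
By Lemma \ref{L:fresh}, choose $u_n$ such that $|\langle\hat x(t),u_n\rangle|\le r_n\Delta/4$ on $[0,\sigma]$, and set $a_n=r_n(P(s)+\Delta/4)$. Then $\hat x(t)\in H_n$ for $t\le s$, so that $Z^n=\hat Z$ on $[0,s]$ by Lemma \ref{L:comparison}(i). On the other hand,
$$\langle\hat x(s'),v_n-u_n\rangle\ge a_n+\frac{r_n\Delta}2,$$
whereas $x^n(s')\in H_n$. Hence $d=\|Z^n-\hat Z\|$ satisfies $d(s')\ge r_n\Delta/(2\sqrt2)>r_n\Delta/3$. Let $T_n\in\,]s,s'[$ be the first time at which $d=r_n\Delta/3$. On $[0,T_n]$ we have $c_n(x^n)\le1/4+\Delta/3\le1/3$, and \eqref{E:induction} holds.

The function $\hat\phi$ is invariant along $u_n$. By Lemmas \ref{L:wall} and \ref{L:comparison}, and because $T_n-s\le1$,
$$\frac{r_n\Delta}3=d(T_n)\le\sqrt2\,e\int_s^{T_n}\|\xi^n(t)\|\,dt\le4\Big(\int_s^{T_n}\|\xi^n(t)\|^2dt\Big)^{1/2}.$$
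For $t\ge s$, we have $w(t)\ge G(n)\tau^2$. We conclude that, for every fast step,
\begin{equation}\label{E:fast}
\int_{T_{n-1}}^{T_n}w(t)\|\xi^n(t)\|^2dt\ge\frac{G(n)\,r_n^2}{864^2}.
\end{equation}

\emph{The limit potential.} Let $\phi=\sup_n\phi_n$. This function is convex, lower-semicontinuous and nonnegative. It satisfies $\phi(0)=r_1^2/100$, and it vanishes at $x^*=\sum_nr_n(v_n+u_n)$. Let $i>n\ge1$ and $t\le T_n$. The point $x^n(t)=x^{i-1}(t)=x^i(t)$ belongs to $H_i$, and $L_i$ vanishes there by \eqref{E:inactive}. Thus $\phi(x^n(t))=\phi_n(x^n(t))$. By Lemma \ref{L:comparison}(i), the trajectory for $\phi$ coincides with $Z^n$ on $[0,T_n]$, and $\xi=\xi^n$ almost everywhere on this interval.

\emph{A lower bound for the subgradient.} Let $t\le T_n$, and let $j\ge1$ be the first index with $c_j(x(t))<1$. By \eqref{E:induction}, $j\le n$. Since $c_{j-1}(x(t))\ge1$, we have $L_j(x(t))>0$. Consider the direction
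$$z=\sum_{i=1}^n3^ir_i(v_i+u_i),\qquad\|z\|\le3^n\|x^*\|.$$
Each $H_i$ is invariant along $z$. For $i\le n$, the affine function $2c_{i-1}-c_i-1$ decreases along $z$ at a rate of at least $3^{i-1}$. Therefore, for small $h>0$,
$$\phi_n(x(t)+hz)-\phi_n(x(t))\le-\frac{3^{j-1}r_j^2}{100}\,h\le-\frac h{200},$$
where we used $r_j\ge1/j$. It follows that
\begin{equation}\label{E:slow}
\|\xi(t)\|\ge\frac{3^{-n}}{200\|x^*\|}\qquad\hbox{for almost every }t\le T_n.
\end{equation}

\emph{Conclusion.} Suppose that, for infinitely many $n$, at least half of the first $n$ steps are slow. For these $n$, we have $T_n\ge9^{n/2}=3^n$, and \eqref{E:slow} gives
$$\int_{T_n/2}^{T_n}w(t)\|\xi(t)\|^2dt\ge G(T_n/2)\,\frac{T_n^3}8\,\frac{9^{-n}}{(200\|x^*\|)^2}\longrightarrow+\infty.$$
Otherwise, for all large $n$, more than half of the first $n$ steps are fast. The index $n_j$ of the $j$-th fast step then satisfies $j\le n_j\le2j$ for large $j$, whence $G(n_j)r_{n_j}^2\ge G(j)r_{2j}^2$. The integral diverges by \eqref{E:fast} and \eqref{E:rG}.
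\end{proof}

\begin{remark}
The potential of Theorem \ref{T:gradient} may take the value $+\infty$. This is the class of functions for which \eqref{E:APR3} is proved in \cite[Section 4.4]{APR}. We do not claim the same conclusion for smooth potentials.
\end{remark}

\section{Conclusions}

In infinite dimension, the best worst-case error of a perturbed subgradient flow at time $T$ is determined, up to universal constants, by the number $\Ac(T)$. Among the systems with constant gain and constant $\omega$, the linear system (g-DIN-AVD) with $\alpha>3$ is optimal in three respects:
\begin{itemize}
\item the order $t^{-2}$ for the values cannot be improved, and no rate can be attached to the estimate $o(t^{-2})$;
\item every nonincreasing error profile compatible with \eqref{E:APR2} is a lower bound for some smooth potential, whatever the system;
\item on the class of lower-semicontinuous convex potentials, the weight $t^2$ in \eqref{E:APR3} cannot be multiplied by a factor tending to infinity.
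\end{itemize}
These statements concern dynamics in which the potential acts only through the term $\beta\,\partial\phi(x)$ in the equation for $x$. They do not cover, for instance, the equation of \cite{SBC} without Hessian damping, or feedback laws which use the values of $\phi$.

We leave two questions open:
\begin{itemize}
\item What is the infimum of the possible values of $b\omega C_1$ in Corollary \ref{C:constant}? We know that it lies between $0.647$ and $2$.
\item What remains true when $\Hb$ has finite dimension? All our lower bounds rely on Lemma \ref{L:fresh}, which fails in that case.
\end{itemize}

\section*{Appendix}

\begin{lemma}\label{L:fresh}
Let $x:[t_0,T]\to\Hb$ be continuous, let $V\subset\Hb$ be finite, and let $\delta>0$. There is a unit vector $v$, orthogonal to $V$, such that $|\langle x(t),v\rangle|\le\delta$ for all $t\in[t_0,T]$.
\end{lemma}

\begin{proof}
Cover the compact set $x([t_0,T])$ by finitely many balls of radius $\delta$. Since $\Hb$ has infinite dimension, some unit vector is orthogonal to their centers and to $V$.
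\end{proof}

\begin{lemma}\label{L:sequence}
Let $G$ be nonnegative and nondecreasing, with $\lim_{t\to+\infty}G(t)=+\infty$. There is a nonincreasing, square-summable sequence $(r_n)_{n\ge1}$ such that $r_n\ge1/n$ and $\sum_jG(j)r_{2j}^2=+\infty$.
\end{lemma}

\begin{proof}
For $k\ge1$, choose a positive integer $N_k$ with $G(N_k)\ge2^k$, and set
$$r_n^2=\frac1{n^2}+\sum_{k\,:\,4N_k\ge n}\frac{2^{-k}}{N_k}.$$
Then $\sum_nr_n^2=\sum_nn^{-2}+4$. Each $k$ contributes at least $1$ to $\sum_jG(j)r_{2j}^2$, through the indices $N_k\le j\le2N_k$.
\end{proof}

\begin{lemma}\label{L:existence}
For every system, an $M$-Lipschitz convex function $\phi$ has a trajectory.
\end{lemma}

\begin{proof}
By uniqueness, it suffices to work on a bounded interval $[t_0,T]$. Let $Z_\mu=(x_\mu,y_\mu)$ be the trajectory for the Moreau envelope of $\phi$ with parameter $\mu>0$, given by Proposition \ref{P:existence}(a). Its gradient $\xi_\mu$ satisfies $\xi_\mu\in\partial\phi(x_\mu-\mu\xi_\mu)$ and $\|\xi_\mu\|\le M$. By monotonicity,
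$$\langle\xi_\mu-\xi_\nu,x_\mu-x_\nu\rangle\ge\langle\xi_\mu-\xi_\nu,\mu\xi_\mu-\nu\xi_\nu\rangle\ge-(\mu+\nu)M^2.$$
Inequality \eqref{E:basic} then shows that $Z_\mu$ converges uniformly to some $Z=(x,y)$ as $\mu\to0$. Along a sequence, $\xi_\mu$ converges weakly in $L^2(t_0,T;\Hb)$ to some $\xi$. The extension of $\partial\phi$ to this space is maximal monotone, so its graph is strongly-weakly closed, and $\xi(t)\in\partial\phi(x(t))$ almost everywhere. It remains to pass to the limit in the integral form of the equation.
\end{proof}

\end{document}
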